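\documentclass{article}
\title{Commuting models of quantum $\phi$-exponential families\\
and their optimal temperature ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Ro}{{\mathbb R}}
\newcommand{\Eo}{{\mathbb E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dd}{{\rm d}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem*{corollary}{Corollary}

\begin{document}

\maketitle

\begin{abstract}
The $\phi$-exponential family of $N\ge2$ traceless Hamiltonians on a
Hilbert space of finite dimension $d>N$ is compared with families whose
Hamiltonians commute. There always exist commuting Hamiltonians on the
same space whose free energy, taken at two temperatures with ratio
$C_Nd^{1-2/N}$, encloses the given free energy. One choice serves all
values of the parameters and all admissible deformations $\phi$. For two
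Hamiltonians the ratio is thus an absolute constant. An explicit example
shows that the exponent $1-2/N$ cannot be lowered for any single $\phi$.
If the commuting model may live on an arbitrary phase space of volume $d$,
then the optimal exponent depends on the deformation. For $N\ge3$ and
$\phi(u)=u^q$ it equals $(N-2)(1-q)/(N(1-q)+2)$ when $0\le q<1$, and zero
when $1\le q<2$.
\end{abstract}

\section{Introduction}

Naudts \cite{N05} introduced the $\phi$-exponential family of density
operators, in which the exponential of the Boltzmann-Gibbs state is
deformed by means of a function $\phi$. Assuming that the Hamiltonians
$H_1,\dots,H_N$ commute, he showed that the family and its escort attain a
generalized Cram\'er-Rao bound, and that entropy and free energy form a
Legendre pair. He closed by noting that this assumption leaves out the
truly quantum families. The present paper determines how much is left out,
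as far as the thermodynamic structure is concerned.

The free energy $F_H(\theta)$ is given by a variational principle that
makes sense for arbitrary Hamiltonians. Let these be traceless and act on
a space of dimension $d>N\ge2$. We look for commuting operators
$D_1,\dots,D_N$ and a number $\kappa\ge1$ such that
\begin{equation}
F_D(\kappa\theta)\le F_H(\theta)\le F_D(\theta)
\qquad\hbox{for all }\theta\in\Ro^N.
\label{sandwich}
\end{equation}
The parameters contain the inverse temperature as a factor. Hence
(\ref{sandwich}) encloses the given system between two copies of an
abelian one, and $\kappa$ is the ratio of their temperatures. The question
is how small $\kappa$ can be made.

Inequalities of this form go back to Berezin \cite{B72} and Lieb
\cite{L73}. With the unit sphere of the Hilbert space as phase space their
method gives $\kappa=d+1$ for any number of Hamiltonians. A computation
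known from quantum steering \cite{WJD07,A07} lowers this to order
$d/\ln d$. Equality of the spectra of all linear combinations, on the other
hand, forces the $H_l$ to commute \cite{MT52}. For two matrices
Hein\"avaara \cite{H23} constructed a positive measure in the plane whose
projections are smeared copies of the spectra of the linear combinations.
It has infinite mass, so that it is not a model in the present sense. But
it shows that pairs are special, and it suggested the case $N=2$ below. As
he recalls, the resulting isometric embeddings of Schatten classes have no
analogue for three matrices. Convex bodies that encode the same spectra
are studied in \cite{AA01,OC26}. To our knowledge the dependence of
$\kappa$ on $d$, for a given number of Hamiltonians, has not been
determined before.

We show that for fixed $N$, with the $D_l$ acting on the same space as the
$H_l$, the optimal ratio is of order $d^{1-2/N}$, whatever the
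deformation. It is bounded for two Hamiltonians and of order $d^{1/3}$ for
three. The upper bound is a statement about majorization, valid for all
admissible $\phi$ at once. On larger phase spaces the deformation does
matter, and we find the optimal exponent for each power law $\phi(u)=u^q$,
$0\le q<2$.

The next section defines classical models and reduces (\ref{sandwich}) to
a comparison of spectra. Section 3 contains the convex geometry that is
needed. The commuting Hamiltonians are constructed in Section 4. The
example of Section 5 gives the matching lower bound. Section 6 treats
larger phase spaces, and Section 7 discusses the results.

\section{Classical models and free energy}

Fix a Hilbert space $\cal H$ of dimension $d$ and self-adjoint operators
$H_1,\dots,H_N$, with $d>N\ge2$. They are assumed to be traceless. Adding
constants to them would only add a linear function to the free energy.
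Write $H_\theta=\sum_l\theta^lH_l$.

Call $\phi$ {\sl admissible} if it is positive and nondecreasing on
$(0,\infty)$ and if $\ln_\phi(u)=\int_1^u\dd v/\phi(v)$ is integrable at
$0$. The power laws $u^q$ with $0\le q<2$ are admissible. Let
$f(u)=\int_0^u\ln_\phi(v)\,\dd v$. The entropy and the free energy of
\cite{N05} are
\[
I_\phi(\rho)=f(1)-\Tr f(\rho),\qquad
F_H(\theta)=\min_\rho\{\Tr\rho H_\theta-I_\phi(\rho)\},
\]
where $\rho$ runs over the density operators. The minimum is attained at
$\rho_\theta=\exp_\phi(G(\theta)-H_\theta)$, with $G(\theta)$ fixed by
normalization. Here $\exp_\phi$ is the inverse of $\ln_\phi$, continued by
$0$ to the left and by $+\infty$ to the right of the range of $\ln_\phi$.

A {\sl classical model} is a probability measure $\mu$ on $\Ro^N$ with
compact support. It describes a phase space of total volume $d$, with the
coordinates as Hamiltonians. Its free energy is
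\[
F_\mu(\theta)=\inf_\rho\ d\int\big(\rho(x)\,\theta\cdot x+f(\rho(x))\big)\,
\dd\mu(x)-f(1),
\]
where $\rho\ge0$ is bounded and $d\int\rho\,\dd\mu=1$. This choice of
volume gives $F_\mu(0)=F_H(0)$. Commuting self-adjoint operators $D_l$ on
$\cal H$ are the special case in which $\mu$ gives weight $1/d$ to each of
their $d$ joint eigenvalues. The model is said to {\sl have ratio}
$\kappa$ if (\ref{sandwich}) holds with $F_\mu$ in place of $F_D$.

For a bounded random variable $X$ put
\begin{equation}
W(X)=\sup_{r\ge0,\ \Eo r=1}\Eo\big[rX-d\,f(r/d)\big]
=\min_{a\in\Ro}\big\{a+d\,\Eo\Psi(X-a)\big\}.
\label{dual}
\end{equation}
Here $r$ is bounded, and
$\Psi(y)=\sup_{u\ge0}\{uy-f(u)\}=\int_{-\infty}^y\exp_\phi(v)\,\dd v$. The
second equality is Lagrange duality, with $a$ the multiplier of the
constraint $\Eo r=1$.

Let $\Lambda_\theta$ be an eigenvalue of $H_\theta$ chosen uniformly at
random, counting multiplicities. Let $X_\theta=\theta\cdot x$, with $x$
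distributed according to $\mu$. Deleting the off-diagonal elements of
$\rho$ in an eigenbasis of $H_\theta$ does not lower the entropy. Hence
$F_H(-\theta)=-W(\Lambda_\theta)-f(1)$, and likewise
$F_\mu(-\theta)=-W(X_\theta)-f(1)$. So the model has ratio $\kappa$ if and
only if
\begin{equation}
W(X_\theta)\le W(\Lambda_\theta)\le W(\kappa X_\theta)
\qquad\hbox{for all }\theta.
\label{sandW}
\end{equation}

For $p\ge1$ and bounded $X,Y$ with mean zero, write $X\prec_pY$ if
$\Eo(X-a)_+^p\le\Eo(Y-a)_+^p$ for all real $a$. The relation $\prec_1$,
also written $\prec$, is the convex order. It implies every $\prec_p$. For
the eigenvalues of two operators on $\cal H$ it is majorization.

\begin{proposition}\label{order}
One has $W(X)\le W(Y)$ in each of the following cases:
\begin{itemize}
\item[(i)] $\phi$ is admissible and $X\prec_2Y$;
\item[(ii)] $\phi(u)=u^q$ with $0\le q<1$, and $X\prec_pY$ for
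$p=(2-q)/(1-q)$;
\item[(iii)] $\phi(u)=u^q$ with $1\le q<2$, and $X\prec_pY$ for some
$p\ge1$.
\end{itemize}
\end{proposition}

\begin{proof}
By (\ref{dual}) it suffices to write $\Psi(y)=\int(y-a)_+^p\,\dd\nu(a)$
with $\nu$ a positive measure. Let $y_*=\ln_\phi(\infty)$.

In case (i) the function $\exp_\phi$ is convex on $(-\infty,y_*)$ and
tends to $0$ at $-\infty$. Take $p=2$ and let $2\nu$ be its second
derivative. If $y_*$ is finite then $\nu$ has infinite mass, so that both
sides are infinite for $y>y_*$. In case (ii) one has
\begin{equation}
\Psi(y)=\frac1{2-q}\big(1+(1-q)y\big)_+^p.
\label{psiq}
\end{equation}
If $q=1$, take for $\nu$ a multiple of $e^a\dd a$. If $1<q<2$, then
$\Psi(y)$ is a multiple of $(y_*-y)^{-s}$ for $y<y_*$, with
$s=(2-q)/(q-1)$. Take a multiple of $(y_*-a)^{-s-p-1}\dd a$ on $a<y_*$.
\end{proof}

\section{Numerical ranges and polytopes}

From now on $C$ and $c$ denote positive constants that depend only on $N$,
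and on $p$ or $q$ where these occur. In the proofs of upper bounds the
$H_l$ are taken to be linearly independent. Otherwise one passes to a
basis of their span. This lowers $N$, and with it the exponents in the
bounds, while for $N\le1$ there is nothing to prove.

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $H_\theta$, and
put
\[
S_k(\theta)=\lambda_1+\dots+\lambda_k,\qquad
h_k(\theta)=\frac{S_k(\theta)}k,\qquad
b(\theta)=\frac1d\Tr|H_\theta|.
\]
The sequence $S_k$ is concave, vanishes at $k=0$ and $k=d$, and has
maximum $db/2$. Hence $h_k$ is nonincreasing in $k$, and
\begin{equation}
\frac b2\le h_k\le\frac{d\,b}{2k},\qquad S_i\le2S_k
\qquad\hbox{for }1\le i\le k\le d/2.
\label{basic}
\end{equation}
By Ky Fan's maximum principle, $h_k$ is the support function of the convex
body
\[
K_k=\Big\{\frac1k(\Tr EH_1,\dots,\Tr EH_N):\ 0\le E\le1,\ \Tr E=k\Big\}.
\]
The function $b$ is a norm. By Auerbach's lemma, a linear change of the
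parameters achieves
\[
|\theta|_\infty\le b(\theta)\le|\theta|_1.
\]
For $k\le d/2$ the body $K_k$ then contains the points $\pm e_l/2$, where
the $e_l$ are the coordinate vectors. It is contained in the cube
$[-d/2k,d/2k]^N$. Let $\cal K$ be the set of powers of two, $1$ included,
that do not exceed $d/2$.

The following theorem of Bronshtein and Ivanov \cite{BI75} is used (see
also \cite{NNR}). {\sl For $0<\epsilon\le1$, a nonempty compact convex
subset $T$ of $[-1,1]^m$ contains a set of at most
$C_m\epsilon^{-(m-1)/2}$ points whose convex hull is within distance
$\epsilon$ of every point of $T$.} The point of the next proposition is
that a factor $2$ is allowed, so that the theorem is needed only in
dimension $N-1$.

\begin{proposition}\label{net}
Let $N\ge3$, $p\ge1$ and $L=d^{(N-2)/(N-2+2p)}$. For each $k\in\cal K$
with $k\le d/L$ there is a finite set $P_k\subset K_k$ such that
\begin{equation}
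|P_k|\le CL^pk^{-(N-2)/2},\qquad
h_k(\theta)\le2\max_{y\in P_k}\theta\cdot y+Lb(\theta)
\quad\hbox{for all }\theta.
\label{netbound}
\end{equation}
In particular, $\sum_k|P_k|\le CL^p$.
\end{proposition}

\begin{proof}
Let $K=K_k/L$ and $R=d/(kL)\ge1$. Then $0\in K\subset[-R,R]^N$ and
$R^{(N-2)/2}=L^pk^{-(N-2)/2}$. It suffices to find $P\subset K$ with
$0\in P$, with $|P|\le CR^{(N-2)/2}$, and with
\begin{equation}
\theta\cdot y\le2\max_{z\in P}\theta\cdot z+|\theta|_\infty
\qquad\hbox{for all }y\in K.
\label{shell}
\end{equation}
If $|y|_\infty\le1/N$ this is clear. The other points of $K$ lie in the
convex sets
\[
T=\{y\in K:\ r\le\pm y_l=|y|_\infty\le2r\},
\qquad r=2^i/N\le R,\quad i=0,1,\dots
\]
Consider a nonempty one. The points $y/|y|_\infty$, $y\in T$, form a
compact convex subset of a face of the unit cube. This face has dimension
$N-1$. Hence the subset contains a set $Z$ of at most $Cr^{(N-2)/2}$
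points whose convex hull approximates it within $1/(2r)$ in the norm
$|\cdot|_1$. Because $0\in K$, one has $rZ\subset K$. Put $rZ$ into $P$.
For $y\in T$,
\[
\theta\cdot y\le|y|_\infty
\Big(\max_{z\in Z}\theta\cdot z+\frac{|\theta|_\infty}{2r}\Big),
\]
which gives (\ref{shell}). Since $N\ge3$, the numbers of points form a
geometric series in $i$, with sum at most $CR^{(N-2)/2}$.
\end{proof}

In the plane that series does not converge, and a finer selection is
needed. It is akin to the discretization of concave functions in
interpolation theory \cite{BK91}.

\begin{proposition}\label{plane}
Let $Q$ be a convex body with
$[-\frac12,\frac12]^2\subset Q\subset[-R,R]^2$, and let $h_Q$ be its
support function. There is a set $P\subset Q$ with
$|P|\le16(2+\log_2R)$ such that, for all $\theta$,
\[
h_Q(\theta)\le2\max_{y\in P}\theta\cdot y,\qquad
\sum_{y\in P}(\theta\cdot y)_+\le8h_Q(\theta).
\]
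\end{proposition}

\begin{proof}
Among the finite subsets $P$ of the boundary of $Q$ with
$Q\subset2\conv P$, take one of least cardinality. We claim that each
strip $a<\theta\cdot y\le2a$, with $a>0$, contains at most four points of
$P$.

The strip meets the boundary in at most two arcs. Suppose that one of them
contains three consecutive points $y',y'',y'''$ of $P$. The sector spanned
by $y'$ and $y'''$ has an angle less than $\pi$. A point
$y=\alpha y'+\beta y'''$ of $Q$ in this sector satisfies
$(\alpha+\beta)a\le\theta\cdot y\le2a$. Hence it lies in
$2\conv\{0,y',y'''\}$. Now $\conv P$ is the union of the triangles formed
by $0$ and two consecutive points of $P$. Removing $y''$ keeps $0$ in the
hull and leaves the triangles outside the sector unchanged. So $y''$ can
be removed, contrary to minimality. This proves the claim.

Summing over $a=2^{-i}h_Q(\theta)$, $i\ge1$, gives the bound
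$8h_Q(\theta)$. Finally, boundary points satisfy
$1/2\le|y|_\infty\le R$. They are therefore covered by at most
$4(2+\log_2R)$ strips with $\theta=\pm e_l$.
\end{proof}

\section{Construction of commuting Hamiltonians}

The operators $D_l$ are diagonal matrices, specified by their $d$ joint
eigenvalues. Write $D_\theta=\sum_l\theta^lD_l$. The next proposition
shows that only the large eigenvalues require care.

\begin{proposition}\label{complete}
Let $d\ge8N$, and let $y_1,\dots,y_n\in\Ro^N$ with $n\le d/4$. Let
$T_j(\theta)$ be the sum of the $j$ largest numbers
$(\theta\cdot y_i)_+$, or of all of them if $j>n$. Assume that, for all
$\theta$ and $1\le j\le d/2$,
\begin{equation}
T_j\le AS_j,\qquad S_j\le M(T_j+jb),
\label{twocond}
\end{equation}
where $A\ge1$. Then there are commuting traceless $D_l$ on $\cal H$ with
$D_\theta\prec H_\theta\prec CAM\,D_\theta$ for all $\theta$.
\end{proposition}

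\begin{proof}
Form a list of $d$ points as follows. Take the $y_i$, and
$m=\lfloor d/8N\rfloor$ copies of each of the points $\pm e_l$. Fill the
remaining $n'\ge d/2$ places with $z=-\sum_iy_i/n'$. The list has sum
zero. Let $\tilde S_j(\theta)$ be the sum of the $j$ largest values of
$\theta\cdot x$ on the list. Let $j\le d/2$.

One has $\pm\theta\cdot e_l\le b$ and
\[
\theta\cdot z\le\frac2d\,T_{\lfloor d/2\rfloor}(-\theta)
\le\frac{2A}d\,S_{\lfloor d/2\rfloor}(-\theta)\le Ab(\theta).
\]
By (\ref{basic}) this gives $\tilde S_j\le T_j+Ajb\le3AS_j$.

The sequence $\tilde S_j$ is also concave and vanishes at $0$ and $d$.
Hence $\tilde S_i\le2\tilde S_j$ for $i\le j$. It follows that
$T_j\le2\tilde S_j$, and that
\[
2\tilde S_j\ge\min(j,m)\,|\theta|_\infty\ge c\,jb.
\]
Therefore $S_j\le CM\tilde S_j$.

Both bounds extend to $j>d/2$, because $S_j(\theta)=S_{d-j}(-\theta)$ and
the same holds for $\tilde S_j$. Divide the list by $3A$ and use it as the
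joint spectrum of the $D_l$.
\end{proof}

\begin{theorem}\label{upper}
Let $d>N\ge2$. For any traceless self-adjoint $H_1,\dots,H_N$ on $\cal H$
there exist commuting traceless self-adjoint $D_1,\dots,D_N$ on $\cal H$
such that
\[
D_\theta\prec H_\theta\prec\kappa D_\theta\quad\hbox{for all }\theta,
\qquad\kappa=C_Nd^{1-2/N}.
\]
They satisfy (\ref{sandwich}) for every admissible $\phi$.
\end{theorem}

\begin{proof}
The last statement follows from Proposition \ref{order}. If $d$ is bounded
in terms of $N$, take as joint eigenvalues a small multiple of the points
$e_1,\dots,e_N,-\sum_le_l$, completed with zeros. For $1\le j<d$ the
partial sums of both spectra are then comparable with $|\theta|_1$, which
suffices. So let $d$ be large. It remains to verify the assumptions of
Proposition \ref{complete}.

\medskip\noindent{\sl The case $N\ge3$.}
Apply Proposition \ref{net} with $p=1$, so that $L=d^{1-2/N}$. For each
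$k\in\cal K$ with $k\le d/L$ and each $y\in P_k$, take $k$ copies of
$y/L$. The number of points is
\[
n=\sum_kk|P_k|\le CL\sum_kk^{1/2}\le C\sqrt{dL}\le d/4.
\]
By (\ref{basic}) one has $\min(j,k)h_k\le2S_j$ for $j\le d/2$. Hence
\[
T_j\le\sum_k\frac{|P_k|}L\min(j,k)\,h_k\le CS_j.
\]
If $j>d/L$, then $S_j\le db/2\le Ljb$. Otherwise choose $k\in\cal K$ with
$k\le j<2k$. From (\ref{netbound}) one obtains
\[
S_j\le2kh_k\le4k\max_{y\in P_k}\theta\cdot y+2kLb\le4L(T_j+jb).
\]
Thus (\ref{twocond}) holds with $A=C$ and $M=4L$.

\medskip\noindent{\sl The case $N=2$.}
For $k\in\cal K$ put $u_k=(\lambda_k)_++b$ and
\[
Q_k=\{x\in\Ro^2:\ \theta\cdot x\le u_k(\theta)\hbox{ for all }\theta\}.
\]
This is an enlargement of the rank-$k$ numerical range \cite{LS08}. It
contains $[-\frac12,\frac12]^2$. By (\ref{basic}) it is contained in
$[-d/k,d/k]^2$. Its support function satisfies
\begin{equation}
\lambda_{2k-1}\le h_{Q_k}\le u_k.
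\label{weyl}
\end{equation}
The second inequality is clear. For the first, note that $Q_k$ is the
polar of the compact set $U=\{\theta:u_k(\theta)\le1\}$, so that $h_{Q_k}$
is the gauge of $\conv U$. In the plane, a boundary point of $\conv U$ is
a convex combination of two points of $U$. Hence one can write
$\theta=\theta'+\theta''$ with
$u_k(\theta')+u_k(\theta'')\le h_{Q_k}(\theta)$. Now apply Weyl's
inequality
$\lambda_{2k-1}(\theta)\le\lambda_k(\theta')+\lambda_k(\theta'')$.

For each $k\in\cal K$ with $k\le\epsilon d$, take $k$ copies of the set
that Proposition \ref{plane} provides for $Q_k$. Fix the absolute constant
$\epsilon>0$ so small that
\[
n\le\sum_{k\in{\cal K},\ k\le\epsilon d}16k\big(2+\log_2(d/k)\big)\le d/4.
\]
Let $j\le d/2$. The points of a level $k\le j$ contribute at most $8ku_k$
to $T_j$. Any point of a level $k>j$ contributes at most $u_j$. Moreover,
\[
\sum_{k\in{\cal K},\ k\le j}k(\lambda_k)_+
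\le2\sum_{i\le j}(\lambda_i)_+\le4S_j.
\]
Together with $jb\le2S_j$ this gives $T_j\le67S_j$.

Conversely, group the indices $i$ in blocks $2k-1\le i<4k-1$. Then
\[
S_j\le\sum_{k\in{\cal K},\ 2k-1\le j}2k\,(\lambda_{2k-1})_+.
\]
By (\ref{weyl}), each level $k\le\epsilon d$ contains $k$ points with
$\theta\cdot y\ge(\lambda_{2k-1})_+/2$. The levels in the sum supply at
most $j$ such points in all. So their terms add up to at most $4T_j$. For
$k>\epsilon d$ one has $(\lambda_{2k-1})_+\le h_k\le b/2\epsilon$, so that
the other terms add up to at most $jb/\epsilon$. Thus (\ref{twocond})
holds with absolute constants.
\end{proof}

\section{Example and lower bound}

Let $\psi_0,\dots,\psi_{d-1}$ be an orthonormal basis, and let $\Pi$
project onto the span of $\psi_0,\dots,\psi_{N-1}$. Put
\begin{equation}
H_l=|\psi_0\rangle\langle\psi_l|+|\psi_l\rangle\langle\psi_0|
\quad(1\le l<N),\qquad H_N=\frac Nd-\Pi.
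\label{example}
\end{equation}
These operators are traceless. For $\theta=(v,s)$, with $v\in\Ro^{N-1}$ of
Euclidean length $|v|$, the largest eigenvalue is
\begin{equation}
\lambda_1(\theta)=\frac{sN}d+(|v|-s)_+.
\label{top}
\end{equation}
The body $K_1$ is a circular cone, with the origin very near its apex. A
model can therefore put little weight far from the apex, and it has to
spread this weight all around the cone.

\begin{proposition}\label{cap}
Let $\mu$ have ratio $\kappa$ for the Hamiltonians (\ref{example}) and for
some admissible $\phi$. Let $0<\delta\le1$. Then there exist $\theta$ and
a function $Y$ on the support of $\mu$, with $0\le Y\le1$, such that
\[
\lambda_1(\theta)\ge\delta,\qquad X_\theta\le\frac Nd+\delta Y,\qquad
d\,\Eo Y\le\frac N2(2\delta)^{(N-2)/2}.
\]
\end{proposition}

\begin{proof}
First consider high temperatures. The choice $r=1$ in (\ref{dual}) gives
$W(\beta X_\theta)\ge W(0)+\beta\,\Eo X_\theta$. The choice
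$a=-\ln_\phi(1/d)$ gives $W(\beta\Lambda_\theta)\le W(0)+{\rm o}(\beta)$
as $\beta\downarrow0$. By (\ref{sandW}), $\Eo X_\theta\le0$ for all
$\theta$. Hence $\mu$ has mean zero.

Next consider low temperatures. The first expression in (\ref{dual}) shows
that $W(\beta X)/\beta$ tends to the essential supremum of $X$ as
$\beta\to\infty$. Hence, with maxima taken over the support of $\mu$,
\begin{equation}
\max X_\theta\le\lambda_1(\theta)\le\kappa\max X_\theta.
\label{ground}
\end{equation}

Write the points of the support as $x=(w,N/d-t)$, with $w\in\Ro^{N-1}$.
Use (\ref{top}) and the first inequality of (\ref{ground}), once with
$|v|=s=1$ and once with $v=0$, $s=-1$. This gives $|w|\le t\le1$. Because
the mean is zero, $\Eo t=N/d$.

For a unit vector $v$ take $\theta=((1+\delta)v,1)$. Then
$\lambda_1(\theta)=N/d+\delta$. Put $Y=t$ where $(1+\delta)v\cdot w>|w|$,
and $Y=0$ elsewhere. Then
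\[
X_\theta=\frac Nd+(1+\delta)v\cdot w-t\le\frac Nd+\delta Y.
\]
For fixed $w\ne0$, the unit vectors $v$ with $(1+\delta)v\cdot w>|w|$ form
a cap of angular radius $\gamma<\pi/2$, where $\sin^2\gamma\le2\delta$.
Its normalized measure on the sphere $S^{N-2}$ is at most
$\frac12\sin^{N-2}\gamma$. So the average of $d\,\Eo Y$ over $v$ is at
most $\frac N2(2\delta)^{(N-2)/2}$. Choose a $v$ that does not exceed the
average.
\end{proof}

\begin{theorem}\label{lower}
Let $d>N\ge2$, let the $H_l$ be given by (\ref{example}), and let $\phi$
be any admissible function. If commuting self-adjoint operators $D_l$ on
$\cal H$ satisfy (\ref{sandwich}), then
\begin{equation}
\kappa\ge\frac2{5N}\,d^{1-2/N}.
\label{lowerbound}
\end{equation}
The same bound holds for any classical model such that
$X_\theta\prec\Lambda_\theta\prec\kappa X_\theta$ for all $\theta$.
\end{theorem}

\begin{proof}
Take $\theta$ and $Y$ from Proposition \ref{cap}. In both cases
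\begin{equation}
\delta\le\kappa\Big(\frac Nd+\delta\,d\,\Eo Y\Big).
\label{key}
\end{equation}
In the first case each point of the support has weight at least $1/d$.
Hence $\max Y\le d\,\Eo Y$, and (\ref{key}) follows from (\ref{ground}).
In the second case use, with $a=\kappa N/d$,
\[
\frac{\delta-a}d\le\Eo(\Lambda_\theta-a)_+
\le\Eo(\kappa X_\theta-a)_+\le\kappa\delta\,\Eo Y.
\]
Now choose $2\delta=d^{-2/N}$. Then (\ref{key}) gives
$\delta\le5\kappa N/4d$, which is (\ref{lowerbound}).
\end{proof}

The explicit constant shows that about $\ln d$ Hamiltonians are already as
hard to model, in the convex order, as all observables together. In the
next statement $N$ may exceed $d$.

\begin{corollary}
Let $d\ge3$ and $N\ge\ln d$. Consider the least $\kappa$ such that any $N$
traceless Hamiltonians have a classical model with
$X_\theta\prec\Lambda_\theta\prec\kappa X_\theta$ for all $\theta$. It
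lies between two absolute multiples of $d/\ln d$.
\end{corollary}

\begin{proof}
For the lower bound apply (\ref{lowerbound}) to $\lceil\ln d\rceil$
Hamiltonians, completed with zeros. The upper bound is the computation of
\cite{WJD07,A07}. Let $x_l=\langle\psi,H_l\psi\rangle$, with $\psi$
uniform on the unit sphere. Then $X_\theta=\sum_i\pi_i\lambda_i$, with
$\pi$ uniform on the simplex. Jensen's inequality gives
$X_\theta\prec\Lambda_\theta$. The mean of $\max_i\pi_i$ is
$\frac1d\sum_{j=1}^d1/j$. Hence the mean of $X_\theta$, given that $\pi_i$
is the largest weight, is $\eta\lambda_i$ with
$\eta=\frac1{d-1}\sum_{j=2}^d1/j$. Therefore
$\eta\Lambda_\theta\prec X_\theta$.
\end{proof}

\section{Larger phase spaces and power laws}

A general classical model may give weights far below $1/d$ to its points.
By Theorem \ref{lower} this does not improve the exponent for the convex
order. But free energies only require the weaker orders of Proposition
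\ref{order}, and for these there is a gain.

\begin{proposition}\label{weak}
Let $N\ge3$, $p\ge2$ and $L=d^{(N-2)/(N-2+2p)}$. There is a classical
model with finite support such that
$X_\theta\prec\Lambda_\theta\prec_pCL\,X_\theta$ for all $\theta$.
\end{proposition}

\begin{proof}
Let $k\le d/2$, and let $y\in K_k$ correspond to the operator $E$. Let
$\nu_{k,y}$ give weight $k/d$ to $y$ and the remaining weight to
$-ky/(d-k)$. These two points are the averages of the Hamiltonians in the
states $E/k$ and $(1-E)/(d-k)$. Jensen's inequality in these states shows
that $X_\theta\prec\Lambda_\theta$ holds for $\nu_{k,y}$. It therefore
holds for any mixture of such measures.

Take $\mu=(\mu_1+\mu_2+\mu_3)/3$, where $\mu_i$ is the average of the
$\nu_{k,y}$ over the $i$-th of the following lists of pairs $(k,y)$.
\begin{enumerate}
\item $k=\lfloor d/2\rfloor$ and $y=\pm e_l/2$. It follows that
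$X_\theta\ge b/2N$ with probability at least $c$.
\item $k\in\cal K$ with $k\le d/L$, and $y\in P_k$ as in Proposition
\ref{net}. Each pair contributes a weight at least $ck/(dL^p)$ to its
point $y$.
\item $k\in\cal K$, and $y$ is one of $N$ points of $K_k$ chosen so that
their determinant has maximal modulus. Each pair contributes a weight at
least $ck/(d\ln d)$. By Cramer's rule, for each $\theta$ one of the $N$
points satisfies $N|\theta\cdot y|\ge\max\{h_k(\theta),h_k(-\theta)\}$.
\end{enumerate}
For any nondecreasing function $\chi\ge0$ on $[0,\infty)$ one has
\begin{equation}
\Eo\chi\big((\Lambda_\theta)_+\big)
\le\frac3d\sum_{i\le d/2}\chi\big((\lambda_i)_+\big)
\le\frac3d\sum_{k\in\cal K}k\,\chi(h_k).
\label{dyadic}
\end{equation}
We show that, for every real $a$,
\begin{equation}
\Eo g(\Lambda_\theta)\le C\,\Eo g(4NL\,X_\theta).
\label{goal}
\end{equation}
Here $g(y)$ is $(y-a)_+^p$ minus its tangent line at $y=0$. This function
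is convex and vanishes at $0$, so that $Cg(y)\le g(Cy)$ for $C\ge1$. Both
variables have mean zero. Hence (\ref{goal}) proves the proposition.

Let $a\ge0$, so that $g(y)=(y-a)_+^p$. Apply (\ref{dyadic}) with $\chi=g$.
The terms with $h_k\le2Lb$ add up to at most $3g(2Lb)$. By the first list
this is bounded by the right hand side of (\ref{goal}). If $h_k>2Lb$, then
$k\le d/L$ by (\ref{basic}). By (\ref{netbound}) some $y\in P_k$ has
$\theta\cdot y\ge h_k/4$, so that
\[
g(4NL\,\theta\cdot y)\ge g(Lh_k)\ge L^pg(h_k).
\]
The factor $L^p$ compensates for the small weights in the second list.
This proves (\ref{goal}) for $a\ge0$.

Let $a<0$, and put $\chi(u)=\min(u^2,|a|u)$. Then
\begin{equation}
c\,g(y)\le y_+^p+|a|^{p-2}\chi(|y|)\le C\,g(y).
\label{huber}
\end{equation}
Indeed, by homogeneity one may take $a=-1$. Both functions are then
positive for $y\ne0$. Since $p\ge2$, both are of order $y^2$ near $0$, of
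order $y^p$ at $+\infty$, and of order $|y|$ at $-\infty$. The term
$y_+^p$ is covered by the case $a=0$. For the other term apply
(\ref{dyadic}) to $\theta$ and to $-\theta$, and use the third list. One
finds
\[
\Eo\chi(|\Lambda_\theta|)\le C\ln d\ \Eo\chi(N|X_\theta|)
\le C\,\Eo\chi(4NL|X_\theta|),
\]
because $\ln d\le CL$ and $L\chi(u)\le\chi(Lu)$. Now (\ref{huber}) gives
(\ref{goal}).
\end{proof}

\begin{theorem}\label{power}
Let $d>N\ge3$.
\begin{itemize}
\item[(a)] Any $N$ traceless Hamiltonians on $\cal H$ have a classical
model with ratio $C_Nd^{(N-2)/(N+2)}$ for all admissible $\phi$ at once.
\item[(b)] Let $\phi(u)=u^q$ with $0\le q<1$, and put
\[
\alpha=\frac{(N-2)(1-q)}{N(1-q)+2}.
\]
Any $N$ traceless Hamiltonians have a classical model with ratio
$C_{N,q}\,d^\alpha$. For the Hamiltonians (\ref{example}), no classical
model has a ratio below $c_{N,q}\,d^\alpha$. In particular, the case $q=0$
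shows that the exponent in (a) is optimal.
\item[(c)] Let $\phi(u)=u^q$ with $1\le q<2$, and let $\epsilon>0$. Any
$N$ traceless Hamiltonians have a classical model with ratio
$C_{N,\epsilon}\,d^\epsilon$.
\end{itemize}
\end{theorem}

\begin{proof}
The upper bounds follow from Propositions \ref{order} and \ref{weak}. Take
$p=2$ in (a), and $p$ large in (c). In (b) take $p=(2-q)/(1-q)$, for which
$L=d^\alpha$.

For the lower bound in (b) apply Proposition \ref{cap} with $\delta=L/d$.
Then $\delta^{(N-2)/2}=L^{-p}$, so that
$d\,\Eo Y^p\le d\,\Eo Y\le CL^{-p}$. Choose $\beta$ such that
$\beta\delta=1+1/(1-q)$. In the first expression of (\ref{dual}),
concentrate $r$ on the largest eigenvalue. Since $f(1)<0$, this gives
\[
W(\beta\Lambda_\theta)\ge\beta\lambda_1(\theta)-f(1)\ge1+\frac1{1-q}.
\]
In the second expression take $a=\kappa\beta N/d+1/(1-q)$. By (\ref{psiq}),
\[
W(\kappa\beta X_\theta)
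\le a+C(\kappa\beta\delta)^p\,d\,\Eo Y^p
\le\frac1{1-q}+C\frac\kappa L+C\Big(\frac\kappa L\Big)^p.
\]
Now (\ref{sandW}) implies $1\le C(\kappa/L)+C(\kappa/L)^p$. Hence
$\kappa\ge cL$.
\end{proof}

\section{Summary and discussion}

The thermodynamic structure of $N$ non-commuting Hamiltonians has been
compared with that of the abelian families of \cite{N05}. On the same
Hilbert space, and for fixed $N$, the optimal temperature ratio is of
order $d^{1-2/N}$ for each admissible $\phi$ (Theorems \ref{upper} and
\ref{lower}). For two Hamiltonians the restriction to commuting operators
thus costs only a constant factor. For three or more it costs a power of
the dimension in the worst case, even for Boltzmann-Gibbs states.

On larger phase spaces the deformation becomes visible (Theorem
\ref{power}). For $N\ge3$ the exponent decreases from $(N-2)/(N+2)$ at
$q=0$ to zero at $q=1$. The requirement that $\phi$ be nondecreasing is
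what allows $\prec_2$ to replace the convex order, and so lowers the worst
exponent from $(N-2)/N$ to $(N-2)/(N+2)$.

The results have a dual form. Let $E_H(\eta)$ be the largest entropy
compatible with the averages $\Tr\rho H_l=\eta_l$, or $-\infty$ if no such
$\rho$ exists. It is the Legendre transform of $F_H$. Therefore
(\ref{sandwich}) is equivalent to
\[
E_D(\eta)\le E_H(\eta)\le E_D(\eta/\kappa)\qquad\hbox{for all }\eta.
\]
So $\kappa$ is also the factor by which the data of a maximum entropy
problem must be rescaled when commuting observables are used.

The comparison concerns free energies and entropies. It does not assert
that the $D_l$ are close to the $H_l$, or that the two information metrics
are comparable. The dependence of the constants on $N$ has not been
optimized, and it is not decided here whether the factor $d^\epsilon$ in
Theorem \ref{power}(c) can be dropped.

\begin{thebibliography}{99}

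\bibitem{N05} J. Naudts, {\sl Escort density operators and generalized
quantum information measures,} arXiv:cond-mat/0407804.

\bibitem{B72} F.A. Berezin, {\sl Covariant and contravariant symbols of
operators,} Math. USSR Izv. {\bf 6}, 1117--1151 (1972).

\bibitem{L73} E.H. Lieb, {\sl The classical limit of quantum spin
systems,} Commun. Math. Phys. {\bf 31}, 327--340 (1973).

\bibitem{WJD07} H.M. Wiseman, S.J. Jones, A.C. Doherty, {\sl Steering,
entanglement, nonlocality, and the Einstein-Podolsky-Rosen paradox,} Phys.
Rev. Lett. {\bf 98}, 140402 (2007).

\bibitem{A07} M.L. Almeida, S. Pironio, J. Barrett, G. T\'oth, A. Ac\'\i n,
{\sl Noise robustness of the nonlocality of entangled quantum states,}
Phys. Rev. Lett. {\bf 99}, 040403 (2007).

\bibitem{MT52} T.S. Motzkin, O. Taussky, {\sl Pairs of matrices with
property L,} Trans. Amer. Math. Soc. {\bf 73}, 108--114 (1952).

\bibitem{H23} O. Hein\"avaara, {\sl Tracial joint spectral measures,}
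arXiv:2310.03227.

\bibitem{AA01} C.A. Akemann, J. Anderson, {\sl The spectral scale and the
$k$-numerical range,} arXiv:math/0107002.

\bibitem{OC26} E. O'Reilly, V. Chandrasekaran, {\sl Operatopes,
operanoids, and noncommutative zonoids,} arXiv:2602.08103.

\bibitem{BI75} E.M. Bronshtein, L.D. Ivanov, {\sl The approximation of
convex sets by polyhedra,} Siberian Math. J. {\bf 16}, 852--853 (1975).

\bibitem{NNR} M. Nasz\'odi, F. Nazarov, D. Ryabogin, {\sl Fine
approximation of convex bodies by polytopes,} arXiv:1705.01867.

\bibitem{BK91} Yu.A. Brudnyi, N.Ya. Krugljak, {\sl Interpolation functors
and interpolation spaces,} Vol. I (North-Holland, 1991).

\bibitem{LS08} C.-K. Li, N.-S. Sze, {\sl Canonical forms, higher rank
numerical ranges, totally isotropic subspaces, and matrix equations,}
Proc. Amer. Math. Soc. {\bf 136}, 3013--3023 (2008).

\end{thebibliography}

\end{document}
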